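# A short proof of the convergence estimate for the adaptive Nesterov method for strongly monotone variational inequalities

Claude

*Autonomous unpublished manuscript*

Variational inequalities (VIs) give a common form to convex minimization, saddle point problems and many equilibrium models [1]. For monotone Lipschitz operators, the classical methods are those of G. M. Korpelevich [2] and A. S. Nemirovski [3], and the dual extrapolation of Yu. E. Nesterov [4].

For strongly monotone operators, Yu. E. Nesterov and L. Scrimali [5] (see also [6, Section 3.2]) constructed a linearly convergent form of dual extrapolation. Using the backtracking idea of [7], F. S. Stonyakin [8] removed the need to know the Lipschitz constant. His main result [8, Theorem 3] bounds the error in terms of a mean of the constants that the method actually accepts. Streamlined analyses of dual extrapolation for monotone operators were later given in [9, 10], and linear rates for related methods in [9, 11, 12]. These concern other iterations or other error measures. The closest earlier proof known to us remains that of [8], together with the results it takes from [5, 6].

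In this note we prove the theorem of [8] in full, without relying on any of those results. The simplification comes from treating the starting point as if it were produced by a step from the solution, with the step constant equal to zero. One completed square then gives both the base and the step of an induction. No preliminary study of the merit function is needed. We also show that the factor $\gamma^2$ in the theorem can be replaced by $2\gamma-1$.

Let $Q\subset\mathbb R^n$ be closed and convex. Fix $B=B^T>0$ and put $\|x\|=\langle Bx,x\rangle^{1/2}$, $\|s\|_*=\langle s,B^{-1}s\rangle^{1/2}$. We denote by $x^*\in Q$ the solution of the VI

$$\langle g(x^*),x^*-u\rangle\le 0\qquad\forall u\in Q. \tag{1}$$

The operator $g:Q\to\mathbb R^n$ satisfies, for some $\mu,L>0$ and all $x,y\in Q$,

$$\langle g(x)-g(y),x-y\rangle\ge\mu\|x-y\|^2, \tag{2}$$

$$\|g(x)-g(y)\|_*\le L\|x-y\|. \tag{3}$$

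If $Q$ is a single point, every estimate below reads $0\le0$. We therefore assume that $Q$ has at least two points, so that $\gamma:=L/\mu\ge1$ by (2) and (3).

We recall the notation of [5, 6, 8]. The error at $x\in Q$ is measured by the merit function

$$f(x)=\sup_{u\in Q}\Big\{\langle g(u),x-u\rangle+\frac\mu2\|x-u\|^2\Big\}. \tag{4}$$

The method is built from the concave quadratic functions

$$\varphi_y^\beta(u)=\langle g(y),y-u\rangle-\frac\beta2\|u-y\|^2,\qquad \varphi_y:=\varphi_y^\mu. \tag{5}$$

In this notation, (4) and (2) become

$$f(x)=\sup_{u\in Q}\{-\varphi_u(x)\},\qquad -\varphi_u(y)\le\varphi_y(u)\quad\forall u,y\in Q. \tag{6}$$

For points $y_i\in Q$ and weights $\lambda_i>0$, put

$$S_k=\sum_{i=0}^k\lambda_i,\qquad \widetilde y_k=\frac1{S_k}\sum_{i=0}^k\lambda_iy_i,\qquad \Phi_k=\sum_{i=0}^k\lambda_i\varphi_{y_i}. \tag{7}$$

The method starts from $y_0\in Q$, $\lambda_0=1$ and $0<\beta_0\le2L$.

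> **Algorithm 1** ([8, Algorithm 2]). For $k=0,1,2,\dots$:
>
> 1. Set $x_k:=\arg\max_Q\Phi_k$ and $\beta_{k+1}:=\beta_k/2$.
> 2. Set $y_{k+1}:=\arg\max_Q\varphi_{x_k}^{\beta_{k+1}}$.
> 3. If
> $$\|g(y_{k+1})-g(x_k)\|_*\le\sqrt{\beta_{k+1}(\beta_{k+1}+\mu)}\,\|y_{k+1}-x_k\|, \tag{8}$$
> set $\lambda_{k+1}:=\mu S_k/\beta_{k+1}$ and finish the iteration with output $\widetilde y_{k+1}$. Otherwise double $\beta_{k+1}$ and return to step 2.

**Remark 1.** Both maximizers exist and are unique, since the functions are strongly concave quadratics. By (3), the test (8) holds once $\beta_{k+1}\ge L$, so each iteration terminates. From now on, $\beta_i$ and $y_i$ denote the accepted values.

As in [8], the mean $\hat\beta$ of $\beta_1,\dots,\beta_k$ is defined by

$$\Big(1-\frac\mu{\mu+\hat\beta}\Big)^k=\prod_{i=1}^k\Big(1-\frac\mu{\mu+\beta_i}\Big). \tag{9}$$

The only auxiliary statement we need is the following. It holds for an arbitrary operator $g$.

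**Lemma 1.** *For all $x,y,u\in Q$ and $\beta\ge0$,*

$$\varphi_y(u)\le\frac\beta2\|u-x\|^2+\langle g(x)+\beta B(y-x),\,y-u\rangle+\left[\frac{\|g(y)-g(x)\|_*^2}{2(\beta+\mu)}-\frac\beta2\|y-x\|^2\right]. \tag{10}$$

*Proof.* Put $d=u-y$ and $e=g(y)-g(x)$. After substituting $u-x=d+(y-x)$, the right side minus the left side equals

$$\frac{\beta+\mu}2\|d\|^2+\langle e,d\rangle+\frac{\|e\|_*^2}{2(\beta+\mu)}=\frac{\|e+(\beta+\mu)Bd\|_*^2}{2(\beta+\mu)}\ge0.\qquad\square$$

**Theorem 1** (F. S. Stonyakin [8, Theorem 3]). *Under (2) and (3), the output of Algorithm 1 satisfies, for every $k\ge1$,*

$$\frac\mu2\|\widetilde y_k-x^*\|^2\le f(\widetilde y_k)\le\Big[f(y_0)+\frac{\mu(\gamma^2-1)}2\|y_0-x^*\|^2\Big]\exp\Big(-\frac k{1+\hat\beta/\mu}\Big) \tag{11}$$

$$\le\gamma^2f(y_0)\exp\Big(-\frac k{1+\hat\beta/\mu}\Big). \tag{12}$$

*Proof.* We show by induction on $k\ge0$ that

$$\Phi_k(u)\le D:=\langle g(x^*),y_0-x^*\rangle+\frac{\mu\gamma^2}2\|y_0-x^*\|^2\qquad\forall u\in Q. \tag{13}$$

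For the base, take $(x,y,\beta)=(x^*,y_0,0)$ in (10) and use (1) and (3):

$$\Phi_0(u)\le\langle g(x^*),y_0-u\rangle+\frac{\|g(y_0)-g(x^*)\|_*^2}{2\mu}\le D.$$

For the step, take $(x,y,\beta)=(x_k,y_{k+1},\beta_{k+1})$ in (10). The inner product is nonpositive by the optimality condition for $y_{k+1}$, and the bracket is nonpositive by (8). Since $\lambda_{k+1}\beta_{k+1}=\mu S_k$, we obtain

$$\Phi_{k+1}(u)\le\Phi_k(u)+\frac{\mu S_k}2\|u-x_k\|^2=\Phi_k(x_k)+\langle\nabla\Phi_k(x_k),u-x_k\rangle\le D. \tag{14}$$

The equality holds because $\Phi_k$ is quadratic with Hessian $-\mu S_kB$. The last inequality uses the optimality condition for $x_k$ and the induction hypothesis. This proves (13).

By the convexity of $-\varphi_u$ and by (6), for every $u\in Q$,

$$-S_k\varphi_u(\widetilde y_k)\le-\sum_{i=0}^k\lambda_i\varphi_u(y_i)\le\Phi_k(u)\le D. \tag{15}$$

Take the supremum over $u$. Since $S_0=1$ and $S_{i-1}/S_i=1-\mu/(\mu+\beta_i)$, definition (9) gives

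$$f(\widetilde y_k)\le\frac D{S_k}=D\Big(1-\frac\mu{\mu+\hat\beta}\Big)^k\le D\exp\Big(-\frac k{1+\hat\beta/\mu}\Big).$$

Finally, choosing $u=x^*$ in (4) and using (1), we get

$$f(x)\ge\langle g(x^*),x-x^*\rangle+\frac\mu2\|x-x^*\|^2\ge\frac\mu2\|x-x^*\|^2\qquad\forall x\in Q. \tag{16}$$

At $x=\widetilde y_k$ this is the first inequality of (11). At $x=y_0$ it gives

$$D\le f(y_0)+\frac{\mu(\gamma^2-1)}2\|y_0-x^*\|^2\le\gamma^2f(y_0),$$

which yields the other two. $\square$

The finiteness of $f$ was not assumed. It follows from (15) with $k=0$, because $y_0\in Q$ is arbitrary.

**Remark 2.** The earlier proof works with $\Delta_k=\max_Q\Phi_k$ and has four parts:

- (a) a theorem that $f$ is finite, strongly convex, nonnegative, and zero only at $x^*$;
- (b) the inequality $f(\widetilde y_k)\le\Delta_k/S_k$;
- (c) a chain of estimates giving $\Delta_{k+1}\le\Delta_k$;
- (d) a separate estimate of $\Delta_0$.

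Part (c) is proved in [8], and the others come from [5, 6]. Here (a) is replaced by the single substitution (16), and (b) is the line (15). The two computations behind (c) and (d) are replaced by one, Lemma 1.

The general scheme is not new. The functions $\Phi_k$ belong to the definition of the method. The expansion at $x_k$ in (14), the averaging in (15), and the comparison of $g(y_0)$ with $g(x^*)$ go back to [5, 6]. That the test (8) suffices for (c) is due to [8]. Writing the slack of an inequality as an explicit square is a device familiar from performance estimation [13].

**Remark 3.** The proof uses (8) but not the rule by which $\beta_{k+1}$ is found. It therefore also covers the variant with nondecreasing constants [8, Algorithm 3]. With $\beta_i\equiv L$, so that $\hat\beta=L$, it gives the original estimate of [5, 6].

The next statement is not needed for Theorem 1. Its upper bound improves (12) whenever $\gamma>1$, since $\gamma^2-(2\gamma-1)=(\gamma-1)^2$.

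**Corollary 1.** *For every $k\ge0$,*

$$\langle g(x^*),y_0-x^*\rangle\le S_kf(\widetilde y_k)\le(2\gamma-1)f(y_0). \tag{17}$$

*In particular, $f(\widetilde y_k)\le(2\gamma-1)f(y_0)\exp\big(-k/(1+\hat\beta/\mu)\big)$ for $k\ge1$.*

*Proof.* By (16), $S_kf(\widetilde y_k)\ge\sum_{i=0}^k\lambda_i\langle g(x^*),y_i-x^*\rangle$. All terms are nonnegative by (1), and keeping the first gives the lower bound.

For the upper bound, note that (14) and (15) remain valid when $D$ is replaced by any upper bound for $\Phi_0$ on $Q$. Given $u\in Q$, put $t=1/(2\gamma-1)\in(0,1]$ and $w=y_0+t(u-y_0)\in Q$. By (4), (3) and the equality $L-\mu/2=\mu/(2t)$,

$$f(y_0)\ge\langle g(w),y_0-w\rangle+\frac\mu2\|w-y_0\|^2\ge\langle g(y_0),y_0-w\rangle-\frac\mu{2t}\|w-y_0\|^2=t\,\Phi_0(u).$$

Thus $(2\gamma-1)f(y_0)$ is such a bound. $\square$

We illustrate (17) with an example that can be computed exactly. Let $Q=[0,\infty)$, $B=1$ and $g(x)=a+\mu x$ with $a>0$. Then $x^*=0$, we may take $L=\mu$, and

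$$f(x)=ax+\frac\mu2x^2,\qquad\varphi_y(u)=f(y)-f(u).$$

Hence $x_k=y_{k+1}=0$ for all $k\ge0$, and (8) always holds at the first attempt. It follows that $S_k\to\infty$, $\widetilde y_k=y_0/S_k$, and

$$S_kf(\widetilde y_k)=ay_0+\frac{\mu y_0^2}{2S_k}.$$

This quantity equals the upper bound in (17) at $k=0$ and tends to the lower bound as $k\to\infty$.

## References

[1] F. Facchinei, J.-S. Pang. *Finite-Dimensional Variational Inequalities and Complementarity Problems.* Springer, New York, 2003.

[2] G. M. Korpelevich. The extragradient method for finding saddle points and other problems. *Ekonomika i Mat. Metody* 12:4 (1976), 747–756.

[3] A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM J. Optim.* 15 (2004), 229–251.

[4] Yu. Nesterov. Dual extrapolation and its applications to solving variational inequalities and related problems. *Math. Program.* 109 (2007), 319–344.

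[5] Yu. Nesterov, L. Scrimali. Solving strongly monotone variational and quasi-variational inequalities. *Discrete Contin. Dyn. Syst.* 31 (2011), 1383–1396; CORE Discussion Paper 2006/107.

[6] Yu. E. Nesterov. *Algorithmic Convex Optimization.* D.Sc. dissertation, Moscow Institute of Physics and Technology, 2013 (in Russian).

[7] Yu. Nesterov. Universal gradient methods for convex optimization problems. *Math. Program.* 152 (2015), 381–404.

[8] F. S. Stonyakin. An adaptive analog of Nesterov's method for variational inequalities with a strongly monotone operator. *Sib. Zh. Vychisl. Mat.* 22:2 (2019), 201–211; arXiv:1803.04045. Statement numbers refer to the arXiv version.

[9] M. B. Cohen, A. Sidford, K. Tian. Relative Lipschitzness in extragradient methods and a direct recipe for acceleration. arXiv:2011.06572.

[10] A. Juditsky, J. Kwon, É. Moulines. Unifying mirror descent and dual averaging. arXiv:1910.13742.

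[11] C. Song, Z. Zhou, Y. Zhou, Y. Jiang, Y. Ma. Optimistic dual extrapolation for coherent non-monotone variational inequalities. arXiv:2103.04410.

[12] S. S. Ablaev, F. S. Stonyakin, M. S. Alkousa, D. A. Pasechnyuk. Adaptive methods for variational inequalities with relatively smooth and relatively strongly monotone operators. arXiv:2308.00468.

[13] Y. Drori, M. Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. *Math. Program.* 145 (2014), 451–482.
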